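# Distribution-free bounds on the disconnectedness of chance constraints with convex scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $M_a$ be the feasible set of a chance constraint at risk level $a$, and suppose that every realization of the data defines a closed convex set of decisions. We prove that, whatever the distribution, $M_a$ meets at most $(1+a/\delta)^d$ path components of $M_{a+\delta}$. Here $d$ is any bound on the Leray number of the constraint. One may take $d=n$ for decisions in $\mathbb R^n$, $d=m-1$ for $m$ separable quasiconcave inequalities on a normed space, and $d=0$ under Henrion's constraint qualification. The bound is sharp up to an absolute constant in the base: for $a\le 1/2$, at least $(a/(2e\delta))^d$ components can occur. Bounds of the same order hold for homology in all degrees. For linear systems $Ax\ge\xi$ we determine the exact exponent for every $A$. Consequences for local minima and for two-sided storage constraints are derived.

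## 1 Introduction

Let $X$ be a nonempty convex subset of a normed space, representing the deterministic constraints of a problem, and let $(\Omega,\mathcal A,P)$ be a probability space. Each scenario $\omega$ defines a convex, relatively closed set $C(\omega)\subseteq X$ of acceptable decisions. We assume that the violation events $V(x)=\{\omega : x\notin C(\omega)\}$ are measurable and put

$$v(x)=P(V(x)),\qquad M_a=\{x\in X : v(x)\le a\}. \tag{1}$$

Thus $M_a$ is the feasible set of the chance constraint with probability level $1-a$. The main special case is the separable model

$$C(\omega)=\{x\in X : h(x)\ge \xi(\omega)\}, \tag{2}$$

where $h:X\to\mathbb R^m$ has upper semicontinuous quasiconcave components and $\xi$ is a random vector.

Convexity of $M_a$ is known under assumptions on the distribution, such as log-concavity [16], or for suitable distributions at small risk levels [7], [10]. Henrion [6] found a structural property that needs no such assumption. If $X$ is a Banach space, $h$ is continuous with strictly quasiconcave components, and

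$$\text{for every } t\in\mathbb R \text{ there is an } x\in X \text{ with } h(x)\ge (t,\dots,t), \tag{3}$$

then $M_a$ is path connected. His motivation was that local optimization methods suffer much more from disconnectedness than from nonconvexity.

Condition (3) fails for two-sided inequalities and for bounded resources, and the examples in [6] show that connectedness can then be lost. The purpose of this paper is to determine how much can be lost. At a single risk level nothing can be said: even in dimension one, $M_a$ may be a Cantor set (Example 1). We therefore count the features that survive an increase of the risk by $\delta>0$. Put

$$\beta_j(a,\delta)=\operatorname{rank}\big(H_j(M_a)\to H_j(M_{a+\delta})\big).$$

In particular, $\beta_0(a,\delta)$ is the number of path components of $M_{a+\delta}$ that meet $M_a$. If the Leray number of the constraint, defined in Section 2, is at most $d$, we prove that

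$$\beta_0(a,\delta)\le\Big(1+\frac a\delta\Big)^d,\qquad\text{and, for } d\ge1,\qquad \sum_j\beta_j(a,\delta)\le(2e)^{d-1}\Big(1+\frac a\delta\Big)^d .$$

The distribution does not enter, and the risk level enters only through $a/\delta$. For $X\subseteq\mathbb R^n$ the bounds hold with $d=n$, without separability and for any number of inequalities. Condition (3) gives $d=0$. For $h(x)=Ax$ on the whole space and $a\le 1/2$, the exact worst-case exponent is the rank of those rows of $A$ that occur in a positive linear dependence. This extends the criterion of positive linear independence in [6] to all matrices.

The closest earlier bounds that we know are of three kinds.

- For finitely many constraints of which $k$ may be violated, Clarkson [2] and Matoušek [11] bounded the number of local minima by polynomials in $k$, and Kovalev [9] bounded the number of holes in a union of convex sets. At a fixed risk level these bounds diverge as the number of scenarios grows.
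- If the events $V(x)$ have finite Vapnik–Chervonenkis dimension $D$, Haussler's packing theorem [5] gives $\beta_0=O_D(\delta^{-D})$. For general convex scenarios, $D$ is infinite already in the plane.
- Counts of persistent topological features are known for Lipschitz functions [3] and for sufficiently regular Sobolev functions [1]. They depend on the corresponding norms, whereas $v$ need not be continuous.

Our proof is algebraic. It assigns to each surviving feature a large space of polynomials in $d+1$ variables and shows that these spaces are linearly independent. Several ingredients are borrowed. The connection between Leray numbers and resolutions of monomial ideals is standard (see [8]). Ideals of the kind used below were studied for hyperplanes in [15], and our finite complexes are the lcm complexes of [4]. Reduction by generic linear forms is the method of Stanley [18]; see [12] for a recent use with Leray complexes. The passage from these tools to bounds independent of the number of scenarios is, to our knowledge, new.

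We close the introduction with the facts needed later. Homology has coefficients in a fixed infinite field $\mathbb F$; finite fields are covered by extending scalars. The *nerve* of sets $C_1,\dots,C_N$ is the simplicial complex of index sets whose members have a common point.

**Theorem 1 (see Wegner [21])** *The nerve of finitely many convex sets in $\mathbb R^n$ has $\tilde H_j=0$ for all $j\ge n$.*

Let $S=\mathbb F[t_1,\dots,t_N]$ and $t^W=\prod_{\nu\in W}t_\nu$. For the next theorem see [13], Section 4.3.2 and Theorem 1.34.

**Theorem 2 (Taylor, Hochster)** *Let $Y$ be a finite ordered set, let $W(y)\subseteq\{1,\dots,N\}$ for $y\in Y$, and put $W(\sigma)=\bigcup_{y\in\sigma}W(y)$. Let $I\subseteq S$ be the ideal generated by the $t^{W(y)}$.*

*(a) $I$ has a graded free resolution whose $j$-th module has a basis element $[\sigma]$ of degree $|W(\sigma)|$ for each $\sigma\subseteq Y$ with $|\sigma|=j+1$. The augmentation is $[y]\mapsto t^{W(y)}$, and, with the simplicial signs,*

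$$\partial[\sigma]=\sum_{y\in\sigma}\pm\, t^{W(\sigma)\setminus W(\sigma\setminus y)}\,[\sigma\setminus y].$$

*(b) $\operatorname{Tor}_j^S(I,\mathbb F)\cong\bigoplus_{W\subseteq\{1,\dots,N\}}\tilde H_{j-1}(\Gamma_W)$, where $\Gamma_W=\{\tau\subseteq W : t^{W\setminus\tau}\in I\}$.*

We also use the Auslander–Buchsbaum formula and the basic properties of regular sequences and Koszul complexes [14].

## 2 Result

Let $\mathcal C$ be the family of all intersections of sets $C(\omega)$, including $X$ itself. For a convex set $X'\subseteq X$ and an integer $d\ge 0$, write $\operatorname{ler}(X')\le d$ if, for every finite list $C_1,\dots,C_N\in\mathcal C$, the nerve of $C_1\cap X',\dots,C_N\cap X'$ has $\tilde H_j=0$ for all $j\ge d$. The least such $d$ is the *Leray number* of the constraint on $X'$. It does not depend on $P$.

The main theorem allows both the risk level and the deterministic constraints to vary. This is what yields the statements on local optima in Corollary 8.

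**Theorem 3** *Let $\delta>0$ and $0\le a_1\le\dots\le a_L\le a$. Let $X_1\subseteq\dots\subseteq X_L\subseteq X$ be convex sets with $\operatorname{ler}(X_i)\le d$. Put $E_i=M_{a_i}\cap X_i$ and $E_i^+=M_{a_i+\delta}\cap X_i$.*

*(i) Let $x_i\in E_i$ be points such that, for each $i$, no path in $E_i^+$ joins $x_i$ to one of $x_1,\dots,x_{i-1}$. Then*

$$L\le(1+a/\delta)^d .$$

*(ii) Let $d\ge1$, and let $c_i\in H_j(E_i)$ be classes such that, for each $i$, the image of $c_i$ in $H_j(E_i^+)$ is not in the span of the images of $c_1,\dots,c_{i-1}$. Then*

$$L\le\binom{d-1}{j}\frac{d^d}{d!}\,(1+a/\delta)^d .$$

We first identify admissible values of $d$. For a linear map $A$ into $\mathbb R^m$ with components $A_i$, let $\mathcal I$ be the set of indices $i$ for which there is a $\lambda\in\mathbb R^m_+$ with $\lambda_i>0$ and $\sum_l\lambda_lA_l=0$. Let $A_{\mathcal I}=(A_i)_{i\in\mathcal I}$ and

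$$d(A)=\operatorname{rank}A_{\mathcal I}. \tag{4}$$

**Lemma 4**

*(a) If $C(\omega)=X\cap A^{-1}(D(\omega))$ with a linear map $A$ into $\mathbb R^n$ and convex sets $D(\omega)$, then $\operatorname{ler}(X')\le n$ for every convex $X'\subseteq X$. This applies in particular if $X\subseteq\mathbb R^n$.*

*(b) In model (2), $\operatorname{ler}(X')\le m-1$ for every convex $X'\subseteq X$. If (3) holds, then $\operatorname{ler}(X)=0$.*

*(c) In model (2), if $X$ is the whole space and $h=A$ is continuous and linear, then $\operatorname{ler}(X)\le d(A)$.*

**Proof.** Empty members of a list do not affect its nerve, so we discard them.

(a) The sets $X'\cap A^{-1}(D_\nu)$ have the same nerve as the convex sets $A(X')\cap D_\nu$. Apply Theorem 1.

(b) The sets in question have the form $C_\nu=\{x\in X' : h(x)\ge y^\nu\}$ with $y^\nu\in[-\infty,\infty)^m$. We prove the first assertion for all such lists, on any ground set, by induction on $m$ and then on the length of the list. For $m=1$ the sets are nested and the nerve $K$ is a simplex. For $m\ge2$, choose $\nu$ with $y^\nu_m$ maximal. The link of $\nu$ in $K$ is the nerve of the traces of the other sets on $C_\nu$, and these traces are described by $h_1,\dots,h_{m-1}$ alone. For $j\ge m-1$, both outer terms of the exact sequence

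$$\tilde H_j(K\setminus\nu)\to\tilde H_j(K)\to\tilde H_{j-1}(\operatorname{link}\nu)$$

therefore vanish. If (3) holds and $X'=X$, all the $C_\nu$ have a common point, so $K$ is a simplex.

(c) By Tucker's theorem [19], a subspace of $\mathbb R^m$ and its orthogonal complement contain nonnegative vectors with complementary supports. Applied to $\operatorname{Im}A$, this gives a point $\bar x$ with

$$A_i\bar x=0\quad(i\in\mathcal I),\qquad A_i\bar x>0\quad(i\notin\mathcal I). \tag{5}$$

Hence, for $y\in[-\infty,\infty)^m$, the system $Ax\ge y$ is solvable if and only if $A_{\mathcal I}x\ge y_{\mathcal I}$ is. The nerve is thus a nerve of polyhedra in $\operatorname{Im}A_{\mathcal I}$, and Theorem 1 applies. ∎

The proof of Theorem 3 uses three more lemmas. The first replaces the possibly wild sets $M_b$ by finite complexes. For finite $Y\subseteq X$, put

$$K_b(Y)=\{\sigma\subseteq Y : P(V(\sigma))\le b\},\qquad V(\sigma)=\bigcup_{y\in\sigma}V(y).$$

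Let $\pi$ be the map that fixes the vertices and is affine on simplices. Convexity of the scenarios gives $V(x)\subseteq V(\sigma)$ for $x\in\operatorname{conv}\sigma$. Hence $\pi$ maps $K_b(Y)$ into $M_b\cap\operatorname{conv}Y$.

**Lemma 5** *Let $X'\subseteq X$ be convex, $c\in H_j(M_b\cap X')$ and $\eta>0$. Then there are a finite set $Y\subseteq X'$ and a class $\gamma\in H_j(K_{b+\eta}(Y))$ such that $\pi_*\gamma=c$ in $H_j(M_{b+\eta}\cap X')$.*

**Proof.** The class $c$ is the image of a class of a finite simplicial complex $\Sigma$ under a continuous map $\psi:\Sigma\to M_b\cap X'$. Let $r=\dim\Sigma$.

If $x_k\to x$ in $X$, then every $\omega\in V(x)$ lies in $V(x_k)$ for large $k$, since $C(\omega)$ is closed. By dominated convergence, $P(V(x)\setminus V(x_k))\to0$. So each $x$ has an open neighborhood $U_x$ in $X$ with

$$P(V(x)\setminus V(x'))\le\eta/(r+1)\qquad(x'\in U_x).$$

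Subdivide $\Sigma$ so that $\psi$ maps the closed star of each vertex $w$ into some $U_{x(w)}$ with $x(w)\in\psi(\Sigma)$. Let $Y$ consist of the points $x(w)$. If $u$ lies in a simplex with vertices $w_0,\dots,w_l$, then

$$P\big(V(\psi(u))\cup V(x(w_0))\cup\dots\cup V(x(w_l))\big)\le b+\eta .$$

Consequently, $w\mapsto x(w)$ defines a simplicial map $\phi:\Sigma\to K_{b+\eta}(Y)$, and the straight-line homotopy from $\psi$ to $\pi\circ\phi$ stays in $M_{b+\eta}\cap X'$. ∎

For the next two lemmas, fix $C_1,\dots,C_N\in\mathcal C$, with repetitions allowed, and sets $X_i$ as in Theorem 3. For finite $\sigma\subseteq X$, put $W(\sigma)=\{\nu : \sigma\not\subseteq C_\nu\}$. Fix a finite set $Y\subseteq X$ that is *saturated*, meaning that it meets every nonempty set of the form $X_i\cap\bigcap_{\nu\in\tau}C_\nu$. Define

$$K^i_k=\{\sigma\subseteq Y\cap X_i : |W(\sigma)|\le k\}.$$

Let $R=\mathbb F[z_0,\dots,z_d]$. Subscripts on graded modules denote homogeneous parts, so $\dim R_k=\binom{k+d}{d}$.

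**Lemma 6** *There are nonzero linear forms $\ell_1,\dots,\ell_N\in R$ with the following property. Put $\mu_\sigma=\prod_{\nu\in W(\sigma)}\ell_\nu$. Let $T^i$ be the complex of free $R$-modules with basis elements $[\sigma]$ of degree $|W(\sigma)|$, for $\emptyset\ne\sigma\subseteq Y\cap X_i$, and with*

$$\partial[\sigma]=\sum_{y\in\sigma}\pm\frac{\mu_\sigma}{\mu_{\sigma\setminus y}}\,[\sigma\setminus y].$$

*Then, for every $i$, the augmentation $[y]\mapsto\mu_y$ makes $T^i$ a graded free resolution of the ideal $J^i=(\mu_y : y\in Y\cap X_i)\subseteq R$.*

**Proof.** By appending copies of $X$ to the list, we may assume $N\ge d+1$. Let $I^i\subseteq S$ be generated by the $t^{W(y)}$ with $y\in Y\cap X_i$. By saturation, the complex $\Gamma_W$ of Theorem 2 for $I^i$ is either void or the nerve of the sets

$$X_i\cap C_\nu\cap\bigcap_{\nu'\notin W}C_{\nu'}\qquad(\nu\in W).$$

Since $\operatorname{ler}(X_i)\le d$, it follows that $\operatorname{Tor}^S_j(I^i,\mathbb F)=0$ for $j>d$. So $S/I^i$ has projective dimension at most $d+1$. By the Auslander–Buchsbaum formula, it is zero or has depth at least $N-d-1$.

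Choose linear forms $\theta_1,\dots,\theta_{N-d-1}\in S$ successively, subject to two conditions:

- $\theta_r$ is a nonzerodivisor on each $S/(I^i,\theta_1,\dots,\theta_{r-1})$;
- $\theta_r\notin\operatorname{span}(t_\nu,\theta_1,\dots,\theta_{r-1})$ for each $\nu$.

The modules in the first condition are zero or have positive depth. Thus only finitely many proper subspaces are excluded, and the choice is possible because $\mathbb F$ is infinite.

By the second condition, the $\theta_r$ are linearly independent and their span contains no $t_\nu$. Identify $S/(\theta)$ with $R$, and let $\ell_\nu\ne0$ be the image of $t_\nu$. By the first condition, $\operatorname{Tor}^S_j(S/I^i,R)=0$ for $j\ge1$. Therefore the resolution of $S/I^i$ given by Theorem 2(a) stays exact after tensoring with $R$. This is the assertion. ∎

The next lemma contains the counting argument. Its bounds do not involve $N$, and they stay bounded when $k$ and $s$ grow proportionally.

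**Lemma 7** *Let $0\le k_1\le\dots\le k_L\le k$ and $s\ge0$ be integers.*

*(i) Let $x_i$ be vertices of $K^i_{k_i}$ such that no $x_i$ is connected in $K^i_{k_i+s}$ to one of $x_1,\dots,x_{i-1}$. Then*

$$L\binom{s+d}{d}\le\binom{k+s+d}{d}.$$

*(ii) Let $s=d(q-1)$ with integers $d,q\ge1$. Let $\gamma_i\in H_j(K^i_{k_i})$ be such that no $\gamma_i$ lies in the span of $\gamma_1,\dots,\gamma_{i-1}$ in $H_j(K^i_{k_i+s})$. Then*

$$L\,q^d\le\binom{d-1}{j}\binom{k+s+d}{d}.$$

**Proof.** Write $k_i'=k_i+s$ and $k'=k+s$.

(i) Consider the subspaces

$$U_i=z_0^{\,k'-k_i'}\,\mu_{x_i}\,R_{k_i'-|W(x_i)|}\subseteq R_{k'} .$$

Each has dimension at least $\binom{s+d}{d}$, because $\mu_{x_i}\ne0$ and $|W(x_i)|\le k_i$. It suffices to show that their sum is direct.

Suppose there is a nontrivial relation, and let $i$ be the last index with a nonzero term. Dividing by $z_0^{k'-k_i'}$ gives a homogeneous relation $\sum_{l\le i}g_l\mu_{x_l}=0$ of degree $k_i'$, with $g_l\in R$ and $g_i\ne0$. By Lemma 6, $\sum_{l\le i}g_l[x_l]$ is the boundary of an element of $T^i$ of degree $k_i'$. Such an element involves only edges $\sigma$ with $|W(\sigma)|\le k_i'$, that is, edges of $K^i_{k_i'}$.

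Define an $R$-linear map by $[y]\mapsto\mu_y$ if $y$ is in the component of $x_i$ in $K^i_{k_i'}$, and $[y]\mapsto0$ otherwise. It annihilates $\partial[\sigma]$ for each of these edges. It sends $\sum_{l\le i}g_l[x_l]$ to $g_i\mu_{x_i}\ne0$, a contradiction.

(ii) We produce $q^d$ copies of each homology class by interpolation on a grid, and then place all the copies in one Koszul complex.

Choose sets $Z_1,\dots,Z_d\subseteq\mathbb F$ of size $q$ such that no $\ell_\nu$ has a zero on $Z=\{1\}\times Z_1\times\dots\times Z_d$. A generic translate of any such grid has this property. Put

$$\varphi_r=\prod_{\zeta\in Z_r}(z_r-\zeta z_0)\quad(r=1,\dots,d),\qquad Q=R/(\varphi_1,\dots,\varphi_d).$$

The space $Q_l$ is spanned by the monomials of degree $l$ in which each of $z_1,\dots,z_d$ has exponent less than $q$. By Lagrange interpolation, evaluation $Q_l\to\mathbb F^Z$ is injective for all $l$ and bijective for $l\ge s$. Hence

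$$\operatorname{ev}:(T^i\otimes_RQ)_l\to C_*(K^i_l)\otimes\mathbb F^Z,\qquad g[\sigma]\mapsto\sigma\otimes(g\mu_\sigma)|_Z,$$

is an injective chain map, where $C_*$ denotes simplicial chains. Its image contains $C_*(K^i_{l-s})\otimes\mathbb F^Z$, since $\mu_\sigma$ has no zero on $Z$. By injectivity, the preimage of a cycle is a cycle. So the image of

$$\operatorname{ev}_*:H_j(T^i\otimes_RQ)_{k_i'}\to H_j(K^i_{k_i'})\otimes\mathbb F^Z \tag{6}$$

contains $\gamma_i\otimes\mathbb F^Z$. Note that $\operatorname{ev}$ commutes with the inclusions obtained by increasing $i$, and that multiplication by $z_0$ does not change its value.

The forms $\varphi_r$ are a regular sequence, so their Koszul complex $\Lambda$ is a free resolution of $Q$. It is the exterior algebra over $R$ on generators $\epsilon_1,\dots,\epsilon_d$ of degree $q$, with $\partial\epsilon_r=\varphi_r$. By Lemma 6,

$$H_j(T^i\otimes_RQ)\cong\operatorname{Tor}^R_j(J^i,Q)\cong H_j(J^i\otimes_R\Lambda). \tag{7}$$

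These isomorphisms are graded, $R$-linear and compatible with increasing $i$. Moreover, $J^i\otimes_R\Lambda$ is a subcomplex of $\Lambda$.

Let $\mathcal Z$ be the space of $j$-cycles of $\Lambda$ of degree $k'$. Let $\mathcal Z_i$ be obtained from the space of $j$-cycles of $J^i\otimes_R\Lambda$ of degree $k_i'$ by multiplication with $z_0^{k'-k_i'}$, which is injective. Then

$$\mathcal Z_1\subseteq\dots\subseteq\mathcal Z_L\subseteq\mathcal Z .$$

From (6) and (7) we obtain linear maps $\Phi_i:\mathcal Z_i\to H_j(K^i_{k_i'})\otimes\mathbb F^Z$ whose images contain $\gamma_i\otimes\mathbb F^Z$. For $l<i$, the restriction of $\Phi_i$ to $\mathcal Z_l$ is $\Phi_l$ followed by the map induced by inclusion.

Choose a subspace $U_i\subseteq\mathcal Z_i$ that $\Phi_i$ maps isomorphically onto $\gamma_i\otimes\mathbb F^Z$. It has dimension $q^d$. The map $\Phi_i$ sends $U_1+\dots+U_{i-1}$ into $\operatorname{span}(\gamma_1,\dots,\gamma_{i-1})\otimes\mathbb F^Z$, which by hypothesis meets $\gamma_i\otimes\mathbb F^Z$ only in $0$. Thus the sum of the $U_i$ is direct, and $Lq^d\le\dim\mathcal Z$.

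Finally, write a cycle as $\alpha+\epsilon_d\wedge\alpha'$, with $\alpha,\alpha'$ free of $\epsilon_d$. Then $\varphi_d\alpha'=-\partial\alpha$, so $\alpha$ determines the cycle. Therefore $\dim\mathcal Z\le\binom{d-1}{j}\dim R_{k'-jq}\le\binom{d-1}{j}\binom{k'+d}{d}$. ∎

**Proof of Theorem 3.** Fix $0<\eta<\delta/3$. In case (i), put $Y_0=\{x_1,\dots,x_L\}$. In case (ii), Lemma 5 gives a finite set $Y_0$ and classes $\gamma_i\in H_j(K_{a_i+\eta}(Y_0\cap X_i))$ with $\pi_*\gamma_i=c_i$ in $H_j(M_{a_i+\eta}\cap X_i)$.

Let $C'(\omega)$ be the intersection of all members of $\mathcal C$ that contain $Y_0\cap C(\omega)$. Then

$$C'(\omega)\in\mathcal C,\qquad C'(\omega)\subseteq C(\omega),\qquad C'(\omega)\cap Y_0=C(\omega)\cap Y_0 .$$

Since $C'(\omega)$ depends only on $Y_0\cap C(\omega)$, it takes finitely many values, each on a measurable set. For every large $N$ there is therefore a list $C_1,\dots,C_N$ of these values whose empirical distribution differs from the law of $C'$ by at most $\eta$ on every event. It follows that

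$$P(V(\sigma))\le\frac{|W(\sigma)|}{N}+\eta\quad(\sigma\subseteq X\text{ finite}),\qquad \frac{|W(\sigma)|}{N}\le P(V(\sigma))+\eta\quad(\sigma\subseteq Y_0). \tag{8}$$

Enlarge $Y_0$ to a finite saturated set $Y$. Put $k_i=\lfloor N(a_i+2\eta)\rfloor$ and $k=\lfloor N(a+2\eta)\rfloor$. Let $s$ be the largest integer, or in case (ii) the largest multiple of $d$, not exceeding $N(\delta-3\eta)$. By (8),

$$K_{a_i+\eta}(Y_0\cap X_i)\subseteq K^i_{k_i}\subseteq K^i_{k_i+s}\subseteq K_{a_i+\delta}(Y\cap X_i),$$

and $\pi$ maps the last complex into $E_i^+$. A path or a homological relation in $K^i_{k_i+s}$ would thus give one in $E_i^+$. So the hypotheses of Lemma 7 hold. In the two cases it yields

$$L\le\Big(1+\frac ks\Big)^d\qquad\text{and}\qquad L\le\binom{d-1}{j}\frac{d^d}{d!}\Big(\frac{k+s+d}{s}\Big)^d,$$

where the second estimate uses $q>s/d$. Let $N\to\infty$ and then $\eta\to0$. ∎

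To express the consequences for optimization, let $f:X\to\mathbb R$ be an objective function. Call $x\in M_a$ a *$\delta$-trap* if no path in $M_{a+\delta}\cap\{f\le f(x)\}$ leads from $x$ to a point of $M_a$ with a smaller value of $f$. A continuous descent method cannot improve on such a point, even if it may temporarily exceed the risk level by $\delta$.

**Corollary 8** *Let $a\ge0$ and $\delta>0$.*

*(a) If $\operatorname{ler}(X)\le d$, then $\beta_0(a,\delta)\le(1+a/\delta)^d$. If also $d\ge1$, then $\sum_j\beta_j(a,\delta)\le(2e)^{d-1}(1+a/\delta)^d$.*

*(b) Let $f$ be quasiconvex with $\operatorname{ler}(\{f\le t\})\le d$ for all $t$. Then $f$ takes at most $(1+a/\delta)^d$ values on the $\delta$-traps. Every quasiconvex $f$ qualifies with $d=n$ if $X\subseteq\mathbb R^n$, and with $d=m-1$ in model (2).*

*(c) Let $\operatorname{ler}(X)\le d$ and $\delta\le1$. Let $x_1,\dots,x_L\in X$ be such that every path in $X$ from $x_i$ to $x_l$, $i\ne l$, contains a point where $v>\max\{v(x_i),v(x_l)\}+\delta$. Then $L\le\delta^{-d}$.*

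**Proof.** For (a), take $a_i=a$ and $X_i=X$, sum over $j$, and use $d^d/d!\le e^{d-1}$. For (b), take traps with $f(x_1)<\dots<f(x_L)$ and put $a_i=a$, $X_i=\{f\le f(x_i)\}$. For (c), order the points by $a_i=v(x_i)$ and put $X_i=X$, $a=a_L$. If $L\ge2$, the hypothesis forces $a+\delta<1$. ∎

Part (c) says that the probability function $1-v$ has at most $\delta^{-d}$ peaks separated by valleys deeper than $\delta$. Under (3), part (a) places $M_a$ in a single path component of $M_{a+\delta}$ for every $\delta>0$. This is Henrion's conclusion up to an arbitrarily small relaxation.

## 3 Storage constraints with upper and lower levels

We return to the reservoir model of [6] and add lower level limits. The decision is an extraction rate $x\in L^\infty[0,T]$, and the level is checked at times $0<t_1<\dots<t_n=T$. Let $\zeta_i$ be the initial content plus the random inflow up to time $t_i$. The content at that time is

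$$\zeta_i-h_i(x),\qquad h_i(x)=\int_0^{t_i}x(\tau)\,d\tau .$$

We require, jointly with probability at least $1-a$, that an upper limit be respected at all $n$ times and a lower limit at $r$ of them.

This is a linear system of type (2). Its rows are the $n$ functionals $h_i$ and $r$ of their negatives. Since the $h_i$ are linearly independent, only the $r$ opposite pairs occur in positive dependences. Hence $d(A)=r$, and for every inflow distribution

$$\beta_0(a,\delta)\le(1+a/\delta)^r .$$

For instance, the controls feasible with probability $0.90$ fall into at most $3^r$ groups, each of which is connected through controls feasible with probability $0.85$. The number of upper limits plays no role.

Now impose arbitrary convex restrictions on $x$, such as sign and capacity bounds. By Lemma 4, the estimate holds with exponent $n$, and with exponent $n-1$ if $r=0$. The same exponents bound the number of trap values of any quasiconvex cost.

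This growth does occur in the model. Let $r=n$, let $x$ be unrestricted, and normalize the limits to $\pm1$. Assume $a\le1/4$ and $\delta<a/n$. Put

$$q=\lceil a/(n\delta)\rceil\ge2,\qquad w=\frac{a}{n(q-1)}>\delta,$$

and choose a set $\Theta\subset(-\frac12,\frac12)$ of $q$ points. Let $\zeta$ take each value $(\tau\pm1)\mathbf e_i$, for $\tau\in\Theta$ and unit vectors $\mathbf e_i$, with probability $w$, and the value $0$ otherwise. For $\|h(x)\|_\infty<\frac12$, counting violated scenarios gives

$$v(x)=a+w\cdot\#\{i : h_i(x)\notin\Theta\}.$$

So the fibers $h^{-1}(u)$, $u\in\Theta^n$, lie in $M_a$ and are distinct components of $M_{a+\delta}$. There are at least $(a/(n\delta))^n$ of them. Adding a deterministic drift makes all inflows positive and only translates the feasible sets.

## 4 The linear case and limiting examples

We first show that (4) is the exact exponent for every linear system.

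**Theorem 9** *In model (2), let $X$ be the whole space and let $h=A$ be continuous and linear. There is a constant $c_A>0$ such that, for all $0<a\le1/2$ and $\delta>0$,*

$$c_A(1+a/\delta)^{d(A)}\le\max\beta_0(a,\delta)\le(1+a/\delta)^{d(A)},$$

*where the maximum is over all distributions of $\xi$.*

**Proof.** The upper bound follows from Lemma 4(c) and Corollary 8. Put $d=d(A)$ and $r=|\mathcal I|$. If $d=0$ or $a/\delta\le r$, the choice $\xi=0$ gives the lower bound for a suitable $c_A$. So assume $d\ge1$, whence $r\ge2$, and $a/\delta>r$. After multiplying the rows by positive numbers, we may assume $\sum_{i\in\mathcal I}A_i=0$.

Let $q$ be the largest integer less than $a/(r\delta)$, so that $q\ge a/(2r\delta)$. Put $w=a/(rq)>\delta$ and $\theta=1/(2r)$, and let $\xi^0$ have all entries equal to $-q-\theta$. For each $i\in\mathcal I$ and $\tau\in\{-q+1,\dots,q\}$, give probability $w$ to the vector obtained from $\xi^0$ by raising its $i$-th entry to $\tau-\theta$. Give the remaining probability $1-2a$ to $\xi^0$.

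If $Ax\ge\xi^0$ fails, then $v(x)=1>a+\delta$. Otherwise

$$v(x)=a-w\sum_{i\in\mathcal I}y_i(x),\qquad y_i(x)=\min\{q,\lfloor A_ix+\theta\rfloor\}.$$

The sum is an integer not exceeding $r\theta=1/2$, so it is at most $0$. It follows that $M_a=M_{a+\delta}$ is the disjoint union of the finitely many closed convex sets

$$F_y=\{x : Ax\ge\xi^0,\ A_ix\ge y_i-\theta\ (i\in\mathcal I)\},\qquad y\in\{-q,\dots,q\}^{\mathcal I},\quad \sum_i y_i=0 .$$

Suppose that $y\in\{-q,\dots,q\}^{\mathcal I}$ is within distance $\theta$ of $\operatorname{Im}A_{\mathcal I}$ in the maximum norm. Then $|\sum_i y_i|\le1/2$, so $\sum_i y_i=0$, and $F_y\ne\emptyset$ by (5).

It remains to find many such $y$. The $d$-dimensional space $\operatorname{Im}A_{\mathcal I}$ contains at least $cq^d$ points of norm at most $(q-1)/2$ with mutual distances at least $1$, where $c>0$ depends only on $A$. Divide the torus $(\mathbb R/\mathbb Z)^{\mathcal I}$ into $(2r)^r$ cubes of side $\theta$. One cube receives at least $cq^d/(2r)^r$ of these points. Subtracting one of them from each gives points of $\operatorname{Im}A_{\mathcal I}$ within $\theta$ of pairwise distinct vectors in $\{-q,\dots,q\}^{\mathcal I}$. ∎

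The constant $c_A$ may be very small in high dimension. The next result shows that Theorem 3(i) is also sharp uniformly in $d$, up to an absolute constant in the base. The examples satisfy all hypotheses of [6] except (3).

**Theorem 10** *Let $d\ge1$, $0<a\le1/2$ and $\delta>0$. There are a mapping $h:\mathbb R^d\to\mathbb R^{d+1}$ with concave piecewise linear components and a bounded random vector $\xi$ such that, in model (2) with $X=\mathbb R^d$,*

$$\beta_0(a,\delta)\ge\Big(\frac{a}{2e\delta}\Big)^d .$$

**Proof.** The claim is trivial if $\delta\ge a$, so we may assume $a+\delta<1$. Put $m=d+1$ and number the coordinates of $\mathbb R^m$ from $0$ to $d$. On

$$E=\Big\{\alpha\in[0,2a/m]^m : \sum_i\alpha_i=a\Big\}$$

use the metric $\rho(\alpha,\alpha')=\sum_i(\alpha_i'-\alpha_i)^+=\frac12\|\alpha-\alpha'\|_1$. Let $G\subseteq E$ be a maximal set with mutual distances greater than $\delta$. It is finite, and $E\subseteq G+\delta(\Delta-\Delta)$, where $\Delta$ is the standard simplex in $\mathbb R^m$.

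A central hyperplane section of the unit cube has volume at least $1$ [20], so $\operatorname{vol}_dE\ge(2a/m)^d$. By [17],

$$\operatorname{vol}_d(\Delta-\Delta)=\binom{2d}{d}\operatorname{vol}_d\Delta=\binom{2d}{d}\frac{\sqrt m}{d!}\le\frac{4^d}{d!}.$$

Since $m^d\le e^dd!$, we obtain $|G|\ge(a/(2e\delta))^d$.

We now turn the points of $G$ into components. Choose $\kappa>0$ so large that $\varepsilon=\kappa^{-1}\log(2|G|)$ satisfies

$$\rho(\alpha,\alpha')>\delta+m\varepsilon\qquad(\alpha\ne\alpha'\text{ in }G). \tag{9}$$

Put $u^\alpha=(e^{\kappa\alpha_i})_{i=0}^d$, $D=\operatorname{conv}\{u^\alpha : \alpha\in G\}$ and $B=e^{\kappa/m}$. Define convex piecewise linear functions on $\mathbb R^d$ by

$$\psi_i(x)=x_i\quad(1\le i\le d),\qquad \psi_0(x)=\min_{u\in D}\Big\{u_0+2B\sum_{i=1}^d(u_i-x_i)^+\Big\}.$$

Draw $i\in\{0,\dots,d\}$ and $\tau\in[0,1/m]$ uniformly and independently, and put $\zeta_i=e^{\kappa\tau}$ and $\zeta_l=B$ for $l\ne i$. Let $h=-\psi$ and $\xi=-\zeta$. Then $v(x)=1$ if some $\psi_i(x)>B$, and otherwise

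$$v(x)=\kappa^{-1}\sum_{i=0}^d\log\max\{1,\psi_i(x)\}. \tag{10}$$

Consider the relatively closed subsets $F_\alpha=\{x\in M_{a+\delta} : \psi(x)\ge u^\alpha/(2|G|)\}$ of $M_{a+\delta}$. We verify three properties.

1. *They cover $M_{a+\delta}$.* For $x\in M_{a+\delta}$ we have $\psi_0(x)\le B$. A minimizer $u$ in the definition of $\psi_0(x)$ therefore satisfies $u_i-x_i\le1/2$ for $i\ge1$. Since all $u_i\ge1$, this gives $\psi(x)\ge u/2$. Also $u\ge u^\alpha/|G|$ for some $\alpha\in G$.

2. *They are pairwise disjoint.* If $x\in F_\alpha\cap F_{\alpha'}$, then (10) gives
$$v(x)\ge\sum_i\max\{\alpha_i,\alpha_i'\}-m\varepsilon=a+\rho(\alpha,\alpha')-m\varepsilon .$$
By (9), $\alpha=\alpha'$.

3. *Each of them meets $M_a$.* The point $x^\alpha=(u^\alpha_1,\dots,u^\alpha_d)$ satisfies $\psi_i(x^\alpha)\le u_i^\alpha\le B$ for all $i$, so $x^\alpha\in M_a$ by (10). It lies in some $F_{\alpha'}$, and then $u^\alpha\ge u^{\alpha'}/(2|G|)$. Hence $\rho(\alpha,\alpha')\le m\varepsilon$, and $\alpha'=\alpha$.

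Thus $\beta_0(a,\delta)\ge|G|$. ∎

By adding idle variables or inequalities, we conclude that for $m$ separable inequalities on $\mathbb R^n$ and $0<a\le1/2$, the worst case of $\beta_0(a,\delta)$ lies between $(a/(2e\delta))^d$ and $(1+a/\delta)^d$, where $d=\min\{n,m-1\}$.

For equally likely scenarios no relaxation is needed, and the method gives the exact maximum of every Betti number. For $j=0$ the bound is $\binom{k+d}{d}$ components, the same number as in Clarkson's bound on local minima of arrangements [2].

**Proposition 11** *Let $\operatorname{ler}(X)\le d$, $0\le j<d$, and let $P$ be uniform on $N$ scenarios. Then, for every integer $k\ge0$,*

$$\dim\tilde H_j(M_{k/N})\le\sum_{i=j+1}^d(-1)^{i-j-1}\binom di\binom{k-i+d}{d}. \tag{11}$$

*For $k>j$, equality holds if the scenarios are $N=d+k-j$ hyperplanes in general position in $X=\mathbb R^d$.*

**Proof.** We use the proof of Lemma 7(ii) with $L=1$, $X_1=X$ and $q=1$, and drop the index $i$. Now $\operatorname{ev}$ is an isomorphism, so

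$$H_j(K_k)\cong H_j(J\otimes_R\Lambda)_k .$$

This is a subquotient of the space $\mathcal Z$ of $j$-cycles of $\Lambda$ of degree $k$. By Lemma 5 with $\eta<1/N$, any finitely many classes of $M_{k/N}$ come from $K_k$ for a suitable saturated $Y$. Hence $\dim H_j(M_{k/N})\le\dim\mathcal Z$.

In degree $k$, the $i$-th term of $\Lambda$ has dimension $\binom di\binom{k-i+d}{d}$, and the only homology is a one-dimensional $H_0$. So $\dim\mathcal Z$ is the right side of (11), increased by $1$ if $j=0$. This proves (11).

In the hyperplane case, $M_{k/N}$ is the union of the $j$-dimensional flats of the arrangement. The complex $K_k$ is the union of the simplices spanned by the points of $Y$ on these flats. By saturation the two covers have the same nerve, so the two spaces are homotopy equivalent by the nerve theorem.

The ideal $I$ is minimally generated by the $\binom Nd$ squarefree monomials of degree $N-d=k-j$. The ideal $J\cong I\otimes_SR$ has equally many minimal generators, all of that degree. Since $\binom Nd=\dim R_{k-j}$, we get $J_{k-j}=R_{k-j}$ and $J_{k-j-1}=0$. Therefore $H_j(J\otimes_R\Lambda)_k=\mathcal Z$. ∎

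As $k\to\infty$, the right side of (11) is asymptotic to $\binom{d-1}{j}k^d/d!$. Given $a\le1/2$ and $a/\delta>d$, let $k$ be the largest integer less than $a/\delta$. Give each of the hyperplanes probability $a/k$, and give the remaining probability to the scenario $\mathbb R^d$. Then $M_a=M_{a+\delta}$ is the extremal set above. Hence, for fixed $d$, the order $(a/\delta)^d$ in Theorem 3(ii) is attained in every degree $j<d$. We do not claim that the constant there is optimal.

Two one-dimensional examples mark the limits of the result. Both use the mapping $h(x)=(x,-x)$ of Example 1 in [6], so the scenarios are intervals. The first shows that the relaxation cannot be dropped for general distributions.

**Example 1** *Let $0<a\le1/2$, let $K\subseteq[0,1]$ be a compact set containing $0$ and $1$, and put $\rho=\operatorname{dist}(\cdot,K)$. Then $F_\pm(t)=t\pm\rho(t)$ are continuous distribution functions on $[0,1]$. With probability $a$, let $C=[\tau,1]$ with $\tau\sim F_-$. With probability $a$, let $C=[0,\tau]$ with $\tau\sim F_+$. Otherwise let $C=[0,1]$. Then $v=a(1+2\rho)$ on $[0,1]$ and $v=1$ elsewhere. Hence $M_a=K$, which may have uncountably many components.*

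The second shows that for $d=1$ the bound of Theorem 3(i) is exact, including its constant.

**Example 2** *Let $L\ge2$ and $0<w\le1/L$. Let $C$ be each of the singletons $\{1\},\dots,\{L\}$ with probability $w$, and the interval $[1,L]$ otherwise. For $a=(L-1)w$ and $0<\delta<w$, we have $M_a=M_{a+\delta}=\{1,\dots,L\}$. Thus $\beta_0(a,\delta)=L$, while the bound $1+a/\delta$ tends to $L$ as $\delta\uparrow w$.*
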